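# Convergence of Iterated CDF Transformations for Fairness in Rankings with Finitely Many Overlapping Groups

Claude

*Autonomous unpublished manuscript*

**Abstract**

Replacing a score by its CDF value among the relevant items of its group gives equality of opportunity at all thresholds for one protected characteristic. With several overlapping characteristics, each correction disturbs the others. We prove that repeating the corrections resolves this conflict. For any finite number of finite-valued characteristics and any score without atoms, cyclic application of the population CDF transformations converges almost surely. The limit is exactly fair for every characteristic at every threshold. No smoothness, common support or closeness to fairness is assumed. This is a counterpart, for quantile normalization, of the convergence theorem for iterative proportional fitting, and it fails for continuous characteristics. The theorem also covers a characteristic that is unavailable at serving time, provided that among relevant items it is independent of the score given a finite-valued proxy. For observed characteristics, we bound the number of sweeps needed for approximate fairness polynomially in the number of characteristics. For two of them, the worst-case disparity after $n$ steps has exact order $1/n$.

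## 1 Introduction

The group-wise CDF transformation is one of the simplest tools in algorithmic fairness. It is a form of quantile normalization [2, 6], and applied among relevant items it yields equality of opportunity (EO) [7] at all thresholds. Nandy et al. [11] adapt it to rankings with position bias and advocate it for very large systems. They point out two limitations. The method needs the protected characteristic at serving time, and its intersectional consequences are not understood.

With $k$ characteristics, one could treat every intersection as a separate group. This requires exponentially many CDFs, and it can substantially change a score that is already fair for each characteristic. The alternative is to correct one characteristic after another. A single pass of this kind, with Wasserstein barycenters as targets, is studied in [8]. One pass of CDF transformations does not suffice, however, even for two independent binary characteristics. The basic question is therefore whether repeated corrections settle down, or whether they can undo each other and move the ranking forever.

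For corrections made by *reweighting*, the answer is the classical convergence theorem for iterative proportional fitting [14, 4]. A CDF transformation instead *moves* the scores. It is an $L^2$ projection onto a nonconvex, infinite-dimensional set, whereas results such as [10] on nonconvex projections are local and finite-dimensional. The closest works we know concern successive standardization of means and variances [12] and iterated Gaussianization [3, 13]. The latter use entropy to obtain convergence in distribution to a fully specified target. Our target is not specified, because there is typically an infinite-dimensional family of fair scores along which the iterates could drift.

We show in Section 2 that, with finitely many groups, the iterates converge. The same theorem handles a characteristic seen only through a suitable proxy. Section 3 gives explicit bounds, based on the conditional mutual information that [11] approximate by a Gaussian penalty. These bounds make the steps square-summable, which does not rule out drift. Section 4 contains the main new argument, a stability estimate at a single threshold that is uniform over all score distributions.

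Overlapping groups and unavailable characteristics can also be treated by dedicated optimization or calibration procedures [9, 18, 17, 5], some of which come with optimality guarantees. Our subject is the plain CDF iteration, and we do not claim that its limit is the most accurate fair score.

## 2 Equality of opportunity through repeated post-processing

Unless stated otherwise, all probabilities, expectations and informations are conditional on the item being relevant, $Y=1$. Let $S$ be the score and $C_1,\dots,C_k$ the protected characteristics. A *group* is a pair $g=(i,c)$ with $p_g=\mathbb P(C_i=c)>0$.

**Definition 1 (EO at all thresholds).** A score $U$ satisfies EO with respect to $C_i$ if it is independent of $C_i$. For $U\in[0,1]$, we define its disparity as
$$\Delta(U)=\max_i\ \sup_{u\in[0,1]}\ \sum_c\big|\mathbb P(C_i=c,\,U\le u)-p_{i,c}\,u\big|.$$

Thus $\Delta(U)=0$ means that $U$ is uniform in every group, which gives EO for all $k$ characteristics.

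### 2.1 A simple algorithm

Let $W$ be the information, other than $S$, that may be used at serving time. We call its values *cells*, and write $\varphi_{i,c}(w)=\mathbb P(C_i=c\mid W=w)$.

**Assumption 1.** The score $S$ has no atoms. Each $C_i$ takes finitely many values and is independent of $S$ given $W$.

We say that $C_i$ is *observed* if it is a function of $W$. In that case the conditional independence is automatic.

**Algorithm 1** Iterated CDF transformation

*Require:* a schedule $i_1,i_2,\ldots\in\{1,\dots,k\}$.

1. Set $U_0=F(S)$, where $F$ is the pooled CDF of $S$.
2. For $n=1,2,\dots$, let $F_{n,c}$ be the CDF of $U_{n-1}$ given $C_{i_n}=c$, and set
$$U_n=\Psi_{n,W}(U_{n-1}),\qquad\text{where}\quad \Psi_{n,w}=\sum_c\varphi_{i_n,c}(w)\,F_{n,c}.$$

Three cases are of particular interest.

**Sequential corrections:** Take $W=(C_1,\dots,C_k)$. Each step is then exactly the transformation in Lemma 1 of [11].

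**Parallel corrections:** With the same $W$, use the single characteristic $(I,C_I)$, where $I$ is an independent uniform index. Each step computes the $k$ corrected scores and averages them.

**No access at serving time:** Let $W$ be a proxy for an unobserved characteristic $C$. Assumption 1 holds for every atomless score computed from features $X$ when $W$ is the vector $\mathbb P(C=\cdot\mid X)$. The characteristic itself is needed only during training.

### 2.2 Convergence

We measure the unfairness addressed at step $n$ by
$$\kappa_n=\sum_c p_{i_n,c}\,\mathrm{KL}\big(F_{n,c}\,\|\,\mathrm{Uniform}[0,1]\big).$$
The symbol $\lesssim$ hides a factor that depends only on the law of $(W,C_1,\dots,C_k)$ and on the integer $L$ below. It never depends on the score distribution.

**Theorem 1.** *Suppose Assumption 1 holds, $W$ takes finitely many values, and every characteristic appears in every $L$ consecutive entries of the schedule. Then $U_n$ converges almost surely to a score $U_\infty=\psi_W(S)$, and*

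1. *$U_\infty$ is uniform in every group, so it satisfies EO at all thresholds for each $C_i$;*
2. *the order within cells is preserved, with $\psi_w(s')-\psi_w(s)\ge\mathbb P(W=w,\ s<S\le s')$ for $s<s'$;*
3. *for every $m\ge0$,*
$$\mathbb E\sup_{n\ge m}|U_n-U_m|\ \lesssim\ \Delta(U_m)+\sum_{n>m}\kappa_n,$$
*and the right side tends to zero as $m\to\infty$.*

All proofs are in the Appendix. For independent candidates, the ranking guarantee of [11] carries over to all the characteristics at once.

**Corollary 1.** *In the setting of Theorem 1, suppose that the candidates of a query are i.i.d. Suppose also that the response at position $j$ is $Y$ times an independent Bernoulli variable with mean $\omega_j>0$. Rank by $U_\infty$, breaking ties at random. Then the pair (score, position) is independent of each $C_i$, both among relevant items and among clicked items.*

In this click model, the CDFs in Algorithm 1 are identified from logs by weighting a click at position $j$ by $1/\omega_j$, as in [11].

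**Finiteness cannot simply be dropped:** Let $\xi,\xi'$ be standard and jointly normal with correlation $\rho\in(0,1)$. Put $S=\xi$, $C_1=\xi-\rho\xi'$ and $C_2=\xi'-\rho\xi$. Then $\xi'$ is independent of $C_1$, and given $C_1$ the score is increasing in $\xi'$. Correcting for $C_1$ therefore produces the pooled rank of $\xi'$. Correcting for $C_2$ brings back the pooled rank of $\xi$, and the iteration alternates forever.

## 3 An information budget and explicit rates

For a score $U\in[0,1]$ with conditional density $f(\cdot\mid W)$, let $K(U)=\mathbb E\log f(U\mid W)\ge0$. When $U$ is marginally uniform, this is the mutual information $I(U;W)$. The next lemma adapts the entropy argument of [3, 13] and does not need $W$ to be finite.

**Lemma 1.** *Suppose Assumption 1 holds and $I(S;W)<\infty$. For every schedule, $K(U_n)\le K(U_{n-1})-\kappa_n$, and hence $\sum_n\kappa_n\le I(S;W)$. If all characteristics are observed, then*
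$$I(U_n;W)=I(U_{n-1};W)-I(U_{n-1};C_{i_n}).$$

This bears on the intersectional concern raised in [11]. Correcting an observed characteristic may increase the disparity for another one. However, it lowers the information that the score carries about the full intersection by exactly the amount corrected.

**Corollary 2.** *Under Assumption 1, for sequential corrections in the cyclic order $1,\dots,k,1,\dots$,*
$$\sum_{r\ge1}\Delta(U_{rk})^2\le\frac{k-1}{2}\,I(S;C_1,\dots,C_k).$$
*In particular, for $k$ binary characteristics, at most $k^2/(2\epsilon^2)$ sweeps end with disparity above $\epsilon$.*

### 3.1 The exact order for two characteristics

For two characteristics, let $p=\min_g p_g$. Let $\lambda$ be the smallest nonzero value of $|\mathbb P(C_1\in\mathcal A)-\mathbb P(C_2\in\mathcal B)|$ over sets of values $\mathcal A,\mathcal B$.

**Theorem 2.** *Under Assumption 1, let $W=(C_1,C_2)$ and correct the two characteristics alternately.*

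1. *For $n\ge1$, $\Delta(U_n)$ is nonincreasing and $\Delta(U_n)\le 17000/(\lambda p^7n)$.*
2. *If $C_1,C_2$ are independent fair bits, then for every $n\ge1$ there is an atomless score with $\Delta(U_n)\ge1/(5n)$.*
3. *A nearly fair score is nearly unchanged: $\mathbb E|U_\infty-U_0|\lesssim\sqrt{\Delta(U_0)}$.*

### 3.2 Learning the CDFs from data

The information budget tolerates estimation error. Consider one characteristic with $m$ values, which includes the parallel and proxy cases. At each step, draw $N$ fresh i.i.d. relevant items and divide $[0,1]$ into $B$ equal bins. If group $c$ has $N_c$ items, of which $N_{cb}$ fall in bin $b$, replace $F_{n,c}$ by the CDF with density $B(N_{cb}+1)/(N_c+B)$ on that bin. This takes one pass over the batch and $mB$ counters.

**Proposition 1.** *Suppose Assumption 1 holds with $k=1$ and known $\varphi$. Start from any $[0,1]$-valued function $U_0$ of $(W,S)$ with $K(U_0)<\infty$. Then, in expectation over the batches,*
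$$\frac1T\sum_{n=0}^{T-1}\mathbb E\,\Delta(U_n)\le\frac1B+\sqrt{\frac{K(U_0)}{2T}+\frac{mB}{2N}}.$$

Here $W$ may be continuous, and the number of cells does not enter the estimation term. Independently redrawing the initial score uniformly within its bin ensures $K(U_0)\le\log B$.

## 4 Stability at a single threshold

We work under the hypotheses of Theorem 1 and fix a threshold $u\in(0,1)$. Let $\mathcal W$ be the set of cells.

**Notation:** We write $|\cdot|$ for the $\ell^1$ norm, $\varphi(w)=(\varphi_g(w))_g$, and $\Phi y=\sum_wy_w\varphi(w)$. Define
$$x_w(n)=\mathbb P(W=w,\,U_n\le u),\qquad \zeta(n)=\Phi x(n)-u\,(p_g)_g,\qquad e(n)=|\zeta(n)|.$$
The vector $x(n)$ describes who lies below the threshold, and $\zeta(n)$ lists the fairness errors there.

Let $\theta_g(n)=\zeta_g(n-1)/p_g=F_{n,c}(u)-u$ for $g=(i_n,c)$, and let $\theta_g(n)=0$ for the other groups. Put
$$q(n)=\sum_gp_g\theta_g(n)^2,\qquad \sigma_w(n)=\sum_{t\le n}\varphi(w)\cdot\theta(t),\qquad M_n=\max_c\sup_{v\in[0,1]\setminus\{u\}}\left|\frac{F_{n,c}(v)-F_{n,c}(u)}{v-u}-1\right|.$$
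With these definitions,
$$\big|\Psi_{n,w}(v)-v-\varphi(w)\cdot\theta(n)\big|\le M_n|v-u|.\tag{1}$$
So step $n$ translates each cell, up to a distortion $M_n$. We call a time interval $[m,n]$ *$\epsilon$-calm* if $\sum_{m<t\le n}M_t\le\epsilon$.

**Lemma 2.** *For all $n\ge 1$,*
$$|x_w(n)-x_w(n-1)|\le|\varphi(w)\cdot\theta(n)|,\qquad e(n)\lesssim e(n-1)\lesssim\sum_{t=n}^{n+L-1}|\theta(t)|.\tag{2}$$
*Suppose $[m,n]$ is $\epsilon$-calm with $\epsilon\le1/2$, and let $R_w$ be the oscillation of $\sigma_w$ on $[m,n]$. Then*
$$\big(x_w(m)-x_w(n)\big)\big(\sigma_w(n)-\sigma_w(m)\big)\ge|x_w(m)-x_w(n)|\,\big(|\sigma_w(n)-\sigma_w(m)|-4\epsilon R_w\big),\tag{3}$$
$$\frac12\sum_{m<t\le n}q(t)\le\zeta(m)\cdot\sum_{m<t\le n}\theta(t)+2\epsilon\,e(m)\sum_{m<t\le n}|\theta(t)|.\tag{4}$$

Inequality (3) says that a cell translated clearly upward cannot gain mass below the threshold. Inequality (4) is a descent property. Together they give the next two lemmas, in which $\epsilon_0>0$ has the same dependence as the constants in $\lesssim$.

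**Lemma 3 (Errors cannot grow).** *If $[m,n]$ is $\epsilon_0$-calm, then $e(n)\lesssim e(m)$.*

**Lemma 4 (Small errors prevent drift).** *If $[m,n]$ is $\epsilon_0$-calm, then $|x(n)-x(m)|\lesssim\max_{m\le t\le n}e(t)$.*

Neither bound depends on the length of the interval or on a lower bound for any density. They are similar in spirit to uniform bounds for scaled projections [16] and for products of affine projections [1]. To prove Theorem 1, we cut time into calm intervals separately at each threshold. A maximal inequality then pays for the cuts out of the budget in Lemma 1.

## 5 Conclusion

We have shown that 1) repeated CDF transformations converge to an exactly fair score for finitely many overlapping groups; 2) the same holds through a finite proxy that satisfies Assumption 1; and 3) for two observed characteristics the worst-case disparity has order $1/n$.

Theorem 1 concerns population CDFs, and its proof gives a very large constant. For three or more characteristics, our explicit bound counts unfair sweeps and does not give a rate for the last iterate. Schedules with unbounded gaps, and equalized odds, remain open.

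## Broader impact

These results support a simple way of protecting several characteristics in one ranking system. Fairness for each characteristic does not imply fairness for their intersections, so any intersection of concern should be added to the list. The guarantees also depend on the relevance labels and, in the proxy case, on a conditional independence that should be checked before deployment.

## References

[1] I. Bárány, J. E. Goodman, and R. Pollack. Do projections go to infinity? In *Applied Geometry and Discrete Mathematics*, DIMACS Series 4, 1991.

[2] B. Bolstad, R. Irizarry, M. Åstrand, and T. Speed. A comparison of normalization methods for high density oligonucleotide array data based on variance and bias. *Bioinformatics*, 19, 2003.

[3] S. S. Chen and R. A. Gopinath. Gaussianization. In *NIPS*, 2000.

[4] I. Csiszár. I-divergence geometry of probability distributions and minimization problems. *Annals of Probability*, 3, 1975.

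[5] V. Divol and S. Gaucher. Demographic parity in regression and classification within the unawareness framework. arXiv preprint, 2024.

[6] M. Feldman, S. Friedler, J. Moeller, C. Scheidegger, and S. Venkatasubramanian. Certifying and removing disparate impact. In *KDD*, 2015.

[7] M. Hardt, E. Price, and N. Srebro. Equality of opportunity in supervised learning. In *NIPS*, 2016.

[8] F. Hu, P. Ratz, and A. Charpentier. A sequentially fair mechanism for multiple sensitive attributes. In *AAAI*, 2024.

[9] C. Jung, G. Noarov, R. Ramalingam, and A. Roth. Batch multivalid conformal prediction. In *ICLR*, 2023.

[10] A. S. Lewis, D. R. Luke, and J. Malick. Local linear convergence for alternating and averaged nonconvex projections. *Foundations of Computational Mathematics*, 9, 2009.

[11] P. Nandy, A. Sepehri, K. Basu, H. Logan, D. Agarwal, and N. El Karoui. Scalable assessment and mitigation strategies for fairness in rankings. Early version of arXiv:2006.11350, 2020.

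[12] R. A. Olshen and B. Rajaratnam. Successive normalization of rectangular arrays. *Annals of Statistics*, 38, 2010.

[13] F. Pitié, A. Kokaram, and R. Dahyot. Automated colour grading using colour distribution transfer. *Computer Vision and Image Understanding*, 107, 2007.

[14] R. Sinkhorn and P. Knopp. Concerning nonnegative matrices and doubly stochastic matrices. *Pacific Journal of Mathematics*, 21, 1967.

[15] E. M. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

[16] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112, 1989.

[17] G. Taturyan, E. Chzhen, and M. Hebiri. Regression under demographic parity constraints via unlabeled post-processing. In *NeurIPS*, 2024.

[18] R. Xian and H. Zhao. A unified post-processing framework for group fairness in classification. arXiv:2405.04025, 2024.

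## A Appendix

We use Pinsker's inequality, $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$, and the Hardy–Littlewood maximal inequality [15]. The latter states that for $h\in L^2[0,1]$, the function $u\mapsto\sup_{I\ni u}|I|^{-1}\int_I|h|$ has $L^2$ norm at most an absolute constant times $\|h\|_2$. The supremum is over subintervals $I$ of $[0,1]$.

### A.1 Proofs of Lemma 1, Corollary 2 and Proposition 1

**Proof of Lemma 1.** Let $U$ be a function of $(W,S)$ with conditional density $f$ and $K(U)<\infty$, and let $C$ be one of the characteristics. Let $H_c$ be CDFs on $[0,1]$ with densities $h_c$ such that $\log h_C(U)$ is integrable. Put $\Psi_w=\sum_c\varphi_c(w)H_c$ and $U'=\Psi_W(U)$.

Each $\Psi_w$ is nondecreasing and absolutely continuous, and $\Psi_W'(U)>0$ almost surely. By change of variables, the conditional density of $U'$, evaluated at $U'$, is $f(U\mid W)/\Psi_W'(U)$. Concavity of the logarithm and Assumption 1 give
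$$K(U)-K(U')=\mathbb E\log\sum_c\varphi_c(W)h_c(U)\ \ge\ \mathbb E\log h_C(U),\tag{5}$$
with equality if $C$ is observed.

Take $U=U_{n-1}$ and $H_c=F_{n,c}$. The right side of (5) is then $\kappa_n$, which is at most $K(U_{n-1})<\infty$ by convexity of KL. Since $K(U_0)=I(S;W)$ and $K\ge0$, the first two claims follow.

If all characteristics are observed, every $U_n$ is marginally uniform. Then $K(U_n)=I(U_n;W)$ and $\kappa_n=I(U_{n-1};C_{i_n})$, which gives the identity. ∎

**Proof of Corollary 2.** Given $C_{i_n}=c$, the score $U_n$ is uniform, and $\{U_{n-1}\le u\}=\{U_n\le F_{n,c}(u)\}$ almost surely. The mass that crosses $u$ at step $n$ is therefore
$$\sum_cp_{i_n,c}\,|F_{n,c}(u)-u|\ \le\ \sqrt{\kappa_n/2}.\tag{6}$$
For any characteristic, the sum over $c$ in Definition 1 changes by at most this mass. That sum is zero just after the characteristic is corrected.

It follows that $\Delta(U_{rk})$ is at most the sum of $\sqrt{\kappa_n/2}$ over the last $k-1$ steps of sweep $r$. The Cauchy–Schwarz inequality and Lemma 1 give the result. For binary characteristics, use $I(S;W)\le k\log2$. ∎

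**Proof of Proposition 1.** At a given step, let $\pi_c$ and $\hat\pi_c$ be the true and estimated bin probabilities in group $c$, and let $\upsilon$ be the uniform law on the bins. Conditionally on the batches, (5) gives
$$K(U_{n-1})-K(U_n)\ge\sum_cp_c\big[\mathrm{KL}(\pi_c\|\upsilon)-\mathrm{KL}(\pi_c\|\hat\pi_c)\big].$$
If $Z$ is Binomial$(r,\pi)$, then $\mathbb E[\pi/(Z+1)]\le1/(r+1)$. We apply this first to $N_{cb}$ given $N_c$, and then to $N_c$:
$$p_c\,\mathbb E\,\mathrm{KL}(\pi_c\|\hat\pi_c)\le p_c\,\mathbb E\Big[\sum_b\frac{\pi_{cb}^2}{\hat\pi_{cb}}-1\Big]\le p_c\,\mathbb E\frac{B-1}{N_c+1}\le\frac BN.$$
So the average over $T$ steps of $\mathbb E\sum_cp_c\mathrm{KL}(\pi_c\|\upsilon)$ is at most $K(U_0)/T+mB/N$.

By monotonicity, the true CDF in group $c$ is within $\mathrm{TV}(\pi_c,\upsilon)+1/B$ of the identity. Pinsker's and Jensen's inequalities finish the proof. ∎

### A.2 Proofs of Section 4

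Write $x_w^n(v)=\mathbb P(W=w,U_n\le v)$, so that $x_w(n)=x_w^n(u)$. We first prove a claim.

**Claim 1:** Every $x_w^n$ is 1-Lipschitz, and $x_w^n(\Psi_{n,w}(v))=x_w^{n-1}(v)$.

**Proof of Claim 1.** The function $x_w^0$ is 1-Lipschitz because $U_0$ is uniform. Assume the same at time $n-1$, so that $\Psi_{n,w}$ is continuous. For $v<v'$, Assumption 1 gives
$$p_{i_n,c}\big(F_{n,c}(v')-F_{n,c}(v)\big)\ge\varphi_{i_n,c}(w)\big(x_w^{n-1}(v')-x_w^{n-1}(v)\big).$$
By the Cauchy–Schwarz inequality, $\sum_c\varphi_{i_n,c}(w)^2/p_{i_n,c}\ge1$. Hence
$$\Psi_{n,w}(v')-\Psi_{n,w}(v)\ge x_w^{n-1}(v')-x_w^{n-1}(v).$$
The mass of cell $w$ mapped into any interval is thus at most the length of that interval, so $x_w^n$ is 1-Lipschitz. The identity follows because $\Psi_{n,w}$ is nondecreasing and $U_n$ has no atoms. ∎

**Proof of Lemma 2.** *Proof of (2).* By Claim 1, $x_w(n-1)=x_w^n(u+\varphi(w)\cdot\theta(n))$, which gives the first inequality. Consequently
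$$|\zeta(n)-\zeta(n-1)|\lesssim|\theta(n)|\lesssim e(n-1),$$
and so $e(n)\lesssim e(n-1)$. For a group $g=(i,c)$, choose $t\in[n,n+L-1]$ with $i_t=i$. Then $\zeta_g(t-1)=p_g\theta_g(t)$ and $|\zeta_g(n-1)-\zeta_g(t-1)|\lesssim\sum_{s=n}^{t-1}|\theta(s)|$. This gives the last inequality.

*Proof of (3).* Follow the point $u$ from time $m$ under the maps $\Psi_{t,w}$, and call its position $u+s(t)$. By (1),
$$\big|s(t)-\big(\sigma_w(t)-\sigma_w(m)\big)\big|\le\epsilon\max_{[m,n]}|s|.$$
Hence $\max|s|\le2R_w$, and $s(n)$ is within $2\epsilon R_w$ of $\sigma_w(n)-\sigma_w(m)$.

By Claim 1, $x_w(m)=x_w^n(u+s(n))$. So $y=x_w(m)-x_w(n)$ satisfies $y\,s(n)=|y|\,|s(n)|$. Replacing $s(n)$ by $\sigma_w(n)-\sigma_w(m)$ on both sides costs at most $4\epsilon R_w|y|$, which is (3).

*Proof of (4).* Let $Z_t=1\{U_t\le u\}$ and
$$\Gamma(t)=\mathbb E[(U_t-u)(Z_m-Z_t)]=\mathbb E\big[|U_t-u|\,|Z_m-Z_t|\big]\ge0.$$
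Then $\Gamma(m)=0$, and
$$\Gamma(t)-\Gamma(t-1)=\mathbb E[(U_t-U_{t-1})(Z_m-Z_{t-1})]+\mathbb E[(U_t-u)Z_{t-1}+(u-U_t)_+].$$
By (1), the first term is at most
$$\theta(t)\cdot\big(\zeta(m)-\zeta(t-1)\big)+M_t\Gamma(t-1)=\theta(t)\cdot\zeta(m)-q(t)+M_t\Gamma(t-1).$$

The integrand of the second term is convex in $U_t$. Moreover $U_t=\mathbb E[U^*\mid W,S]$, where $U^*=F_{t,C_{i_t}}(U_{t-1})$. By Jensen's inequality, replacing $U_t$ by $U^*$ gives an upper bound. In group $g=(i_t,c)$, the variable $U^*$ is uniform and $Z_{t-1}=1\{U^*\le u+\theta_g(t)\}$ almost surely. The conditional mean in that group is therefore
$$\int_0^{u+\theta_g(t)}(v-u)\,dv+\frac{u^2}{2}=\frac{\theta_g(t)^2}{2}.$$
Combining the two terms,
$$\Gamma(t)-\Gamma(t-1)\le\theta(t)\cdot\zeta(m)-\tfrac12q(t)+M_t\Gamma(t-1).$$
Summing up to the time where $\Gamma$ is largest gives $\max_{[m,n]}\Gamma\le2e(m)\sum_{m<t\le n}|\theta(t)|$. Summing up to $n$ and using $\Gamma(n)\ge0$ gives (4). ∎

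**Proof of Lemma 3.** By (2), there is a constant $b\ge1$ with $e(t)\le b\,e(t-1)$ for all $t$. We may therefore assume $e(m)>0$. Let $N=4^{|\mathcal W|}$, and let $A\ge b^L$ be a large constant. We suppose that $e(n)>A^{N+1}e(m)$ and derive a contradiction.

For $j=0,\dots,N$, put $a_j=A^je(m)$, and let $t_j$ be the last time in $[m,n]$ with $e(t_j)\le a_j$. Define
$$\Theta_j=\sum_{t_j<t\le n}\theta(t),\qquad \ell_j=\sum_{t_j<t\le n}|\theta(t)|,\qquad Q_j=\sum_{t_j<t\le n}q(t).$$

*Step 1: the remaining path shrinks quickly.* We have $n-t_j\ge L$, and $e(t)\ge a_j/b$ on $[t_j,n]$. Applying the last part of (2) to disjoint windows of length $L$ gives $\ell_j\gtrsim a_j(n-t_j)>0$. By the Cauchy–Schwarz inequality, $Q_j\gtrsim\ell_j^2/(n-t_j)$. Hence
$$Q_j\ge8\eta\,a_j\ell_j$$
for a constant $\eta>0$ that does not depend on $A$ or $\epsilon_0$.

Take $\epsilon_0\le\min(\eta,1/2)$. Then (4), applied on $[t_j,n]$, gives
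$$\Theta_j\cdot\zeta(t_j)\ge2\eta\,a_j\ell_j\qquad\text{and}\qquad Q_j\le4a_j\ell_j.\tag{7}$$
For $l>j$ we have $Q_l\le Q_j$ and $a_l\ge Aa_j$. Therefore
$$\ell_l\le\ell_j/(2\eta A).\tag{8}$$

*Step 2: each increase of the error singles out a cell.* There is a constant $\chi>0$ with the following property. For every $y\in\mathbb R^{\mathcal W}$ there is $\tilde y$ with $\Phi\tilde y=\Phi y$ and $|\tilde y|\le\chi|\Phi y|$, such that $\tilde y_wy_w>0$ whenever $\tilde y_w\ne0$.

Indeed, $\Phi y$ is a nonnegative combination of the vectors $\operatorname{sign}(y_w)\varphi(w)$ with $y_w\neq0$. By Carathéodory's theorem for cones, it is a nonnegative combination of a linearly independent subfamily. There are only finitely many such subfamilies.

Take $A\ge1/\eta$. For $i<j$, let $y=x(t_j)-x(t_i)$. Then $|\Phi y|\le2a_j$. By (7) and $e(t_i)\le a_j/A$,
$$\sum_w\tilde y_w\,\varphi(w)\cdot\Theta_j=\Theta_j\cdot\big(\zeta(t_j)-\zeta(t_i)\big)\ge\eta\,a_j\ell_j.$$
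With $\eta'=\eta/(2\chi)$, there are thus a cell $w$ and a sign $\tau$ such that
$$\tau\big(x_w(t_j)-x_w(t_i)\big)>0\qquad\text{and}\qquad\tau\,\varphi(w)\cdot\Theta_j\ge\eta'\ell_j.\tag{9}$$
Give the pair $(i,j)$ one such color $(w,\tau)$.

*Step 3: a color repeats.* Associate with each index $j$ the set of colors of the pairs $(i,j)$ with $i<j$. There are $N+1$ indices and only $N$ possible sets, so two indices $j<l$ have the same set. The color $(w,\tau)$ of $(j,l)$ is then also the color of some $(i,j)$.

Take $A\ge1/(\eta\eta')$. By (8), and by (9) for $(i,j)$,
$$\tau\big(\sigma_w(t_l)-\sigma_w(t_j)\big)=\tau\,\varphi(w)\cdot(\Theta_j-\Theta_l)\ge\eta'\ell_j-\ell_l\ge\eta'\ell_j/2.$$
By (9) for $(j,l)$, we also have $\tau(x_w(t_l)-x_w(t_j))>0$. So the left side of (3) on $[t_j,t_l]$ is negative.

The oscillation of $\sigma_w$ on that interval is at most $\ell_j$. Hence the right side of (3) is positive if $\epsilon_0<\eta'/8$. This is the required contradiction. ∎

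**Proof of Lemma 4.** Let $\delta=\max_{[m,n]}e$. Let $R_w$ and $X_w$ be the oscillations of $\sigma_w$ and $x_w$ on $[m,n]$, and put $X=\sum_wX_w$. Number the cells so that $R_1\ge R_2\ge\cdots$. We show that
$$X_j\lesssim\delta+\sum_{w<j}X_w+\epsilon_0X,\tag{10}$$
with a constant that does not depend on $\epsilon_0\le1/2$. Induction on $j$ then gives $X\lesssim\delta+\epsilon_0X$, which proves the lemma for small $\epsilon_0$.

If $R_j=0$, then $X_j=0$ by (2). Otherwise, call two times $t,t'\in[m,n]$ *far* if $|\sigma_j(t)-\sigma_j(t')|\ge R_j/2$. For a far pair, put $y=x(t)-x(t')$ and $z_w=\sigma_w(t')-\sigma_w(t)$.

The vector $(z_w)_{w\ge j}$ lies in the range of the linear map $\Theta\mapsto(\varphi(w)\cdot\Theta)_{w\ge j}$, and its entries are at most $R_j$ in absolute value. There are only finitely many such maps. So we can choose $\Theta$ with $|\Theta|\lesssim R_j$ and $\varphi(w)\cdot\Theta=z_w$ for all $w\ge j$. By (3),
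$$\frac{R_j}2|y_j|-4\epsilon_0R_jX\le\sum_{w\ge j}y_wz_w=\Theta\cdot\Big(\zeta(t)-\zeta(t')-\sum_{w<j}y_w\varphi(w)\Big)\lesssim R_j\Big(\delta+\sum_{w<j}X_w\Big).$$
Dividing by $R_j$ bounds $|y_j|$ by a constant times the right side of (10).

Finally, choose times at which $\sigma_j$ is smallest and largest. They are far from each other, and every time is far from one of them. Any two times are thus joined by at most three far pairs, which proves (10). ∎

### A.3 Proofs of Section 2

**Proof of Theorem 1.** We first show that, at every threshold $u$,
$$\sup_{n\ge m}|x(n)-x(m)|\lesssim e(m)+\sum_{t>m}M_t\,e(t-1).\tag{11}$$
Let $b_0=m$, and let $b_{r+1}$ be the first $n$ with $\sum_{b_r<t\le n}M_t>\epsilon_0$. If there is no such $n$, the last block is $[b_r,\infty)$. Each block is calm apart from its final step. By Lemmas 3 and 4, together with (2) for that step, $x$ stays within $\lesssim e(b_r)$ of $x(b_r)$ throughout block $r$.

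For a finite block, let $s_r$ minimize $e$ on $[b_r,b_{r+1}-1]$. By Lemma 3 and (2),
$$e(b_{r+1})\lesssim e(s_r)\le\frac1{\epsilon_0}\sum_{b_r<t\le b_{r+1}}M_t\,e(t-1).$$
Summing over the blocks gives (11).

We now integrate over $u$. By Claim 1, the density $f_{t,c}$ of $F_{t,c}$ is at most $\Lambda=|\mathcal W|/\min_gp_g$. Since $f\log f-f+1\ge(f-1)^2/(2\Lambda)$ on $[0,\Lambda]$, we get $\|f_{t,c}-1\|_2^2\lesssim\kappa_t$. The maximal inequality then gives
$$\int_0^1M_t\,du\lesssim\sqrt{\kappa_t}.$$
Also $\Delta(U_n)\le\sup_ue(n)\le k\Delta(U_n)$. By Pinsker's inequality and (2),
$$\Delta(U_{t-1})\lesssim\sum_{s=t}^{t+L-1}\sqrt{\kappa_s}.\tag{12}$$

Within cell $w$ we have $U_n=\psi_{n,w}(S)$ for a nondecreasing function $\psi_{n,w}$, so the events $\{U_n\le u\}$ are totally ordered by inclusion there. The probability that an item ever crosses $u$ after time $m$ is therefore at most $2\sum_w\sup_{n\ge m}|x_w(n)-x_w(m)|$. Moreover, $\sup_{n\ge m}|U_n-U_m|$ is at most the measure of the set of thresholds that the item crosses. Hence (11) gives
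$$\mathbb E\sup_{n\ge m}|U_n-U_m|\lesssim\Delta(U_m)+\sum_{t>m}\sqrt{\kappa_t}\,\Delta(U_{t-1}).\tag{13}$$

Substituting (12) and using $2\sqrt{\kappa_t\kappa_s}\le\kappa_t+\kappa_s$ proves the bound in part 3. By Lemma 1, $\sum_t\kappa_t\le I(S;W)\le\log|\mathcal W|$. Together with (12), this shows that the bound tends to zero. So $(U_n)$ is almost surely a Cauchy sequence.

Part 1 follows from $\Delta(U_n)\to0$. For part 2, Claim 1 gives $\psi_{n,w}(s')-\psi_{n,w}(s)\ge\mathbb P(W=w,s<S\le s')$ for every $n$. Take $\psi_w=\limsup_n\psi_{n,w}$, which defines the final score for all items, relevant or not. ∎

**Proof of Corollary 1.** For a relevant item, the position and the response are functions of its score $U_\infty$ and of randomness independent of the item. This randomness consists of the other candidates, the tie-breaking and the Bernoulli variables. By Theorem 1, the triple (score, position, response) is independent of $C_i$ given $Y=1$. A click implies $Y=1$, so the independence persists after conditioning on a click. ∎

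### A.4 Proof of Theorem 2

Write $\Delta_n=\Delta(U_n)$. For $n\ge1$, the characteristic just corrected has zero error. At the next step its error at $u$ becomes at most the crossing mass in (6), which is the current error of the other characteristic at $u$. So $\Delta_{n+1}\le\Delta_n$. The same reasoning gives $\Delta_1\le2\Delta_0$.

We prove the theorem using the following claim, and then prove the claim.

**Claim 2:** For $n\ge2$, $\ \mathbb E(U_{n+1}-U_{n-1})^2\ge\lambda p^4\Delta_n^3/936$.

Fix $n\ge2$, and write $V=U_n$ and $U^\pm=U_{n\pm1}$. Let $A$ be the characteristic corrected at step $n$, and let $B$ be the other one. Then $V$ is uniform given $A$, and both $U^+$ and $U^-$ are uniform given $B$. We have $U^+=G_B(V)$, where $G_b$ is the CDF of $V$ given $B=b$. This CDF is $1/p$-Lipschitz.

*Part 1.* Let $J_n=\mathbb E(U_n-U_{n-1})^2$. Then $J_n-J_{n+1}=2\mathbb E[V(U^+-U^-)]$.

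Given $B$, the variable $V-pU^+$ is almost surely a nondecreasing function of $U^+$. Its primitive is convex, and $U^+$ and $U^-$ have the same conditional law. Hence $\mathbb E[(V-pU^+)(U^+-U^-)]\ge0$, and Claim 2 gives
$$J_n-J_{n+1}\ge2p\,\mathbb E[U^+(U^+-U^-)]=p\,\mathbb E(U^+-U^-)^2\ge\lambda p^5\Delta_n^3/936.$$
For every $n\ge1$ we also have $J_{n+1}\le\Delta_n^2/p^2$. Therefore
$$\sum_{t>n}\Delta_t^3\le D\,\Delta_n^2,\qquad D=936/(\lambda p^7).$$
So at most $1+8D2^j\le9D2^j$ times $t\ge1$ satisfy $2^{-j-1}<\Delta_t\le2^{-j}$. Summing over $j$ and using monotonicity gives $n\Delta_n\le18D$, which is the stated bound.

*Part 2.* Let $\delta=1/(10n)$, and suppose that $C_1$ is corrected first. Let $S$ be uniform and independent of $C_1$, so that $U_1=S$. Define $C_2$ as follows.

- If $C_1=0$, set $C_2=1$ exactly when $S>1/2$.
- If $C_1=1$, set $C_2=1$ exactly when $2\delta<S\le1/2+2\delta$.

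The two characteristics are then independent fair bits. For $t\ge1$, one of them has zero error, so $\Delta_t=2\sup_v|x^t_{10}(v)-x^t_{01}(v)|$. In particular $\Delta_1=2\delta$, and each later step moves every score by at most $2\delta$.

Initially the cells $10$ and $01$ have no mass in $(2\delta,1/2)$. Since $2\delta n<1/4$, none of their items has crossed $1/4$ by time $n$. Hence $x^n_{10}(1/4)-x^n_{01}(1/4)=\delta$, and $\Delta_n\ge2\delta=1/(5n)$.

*Part 3.* By part 1, $\Delta_t\lesssim\min(\Delta_0,1/t)$ for $t\ge1$, so $\sum_{t\ge0}\Delta_t^2\lesssim\Delta_0$. Apply the Cauchy–Schwarz inequality and Lemma 1 to (13) with $m=0$. ∎

**Proof of Claim 2.** Assume $\gamma=\Delta_n>0$. Let $Q_a$ be the quantile function of $U^-$ given $A=a$. Put $\alpha_a(v)=Q_a(v)-v$ and $\beta_b(v)=G_b(v)-v$, so that almost surely
$$U^+-U^-=\beta_B(V)-\alpha_A(V).$$
For an interval $I$, let
$$\mu(I)=\mathbb P\big(V\in I,\ |U^+-U^-|\ge\gamma p/2\big),\qquad\mu=\mu([0,1]).$$
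It suffices to show that $\mu\ge\lambda p^2\gamma/234$.

For a set $\mathcal B$ of values of $B$, with probability $p_{\mathcal B}$, define
$$f_{\mathcal B}(v)=\sum_{b\in\mathcal B}p_b\beta_b(v)-\gamma\,p_{\mathcal B}(1-p_{\mathcal B}),\qquad H=\max_{\mathcal B}f_{\mathcal B}.$$
The function $H$ is nonnegative and 1-Lipschitz, and it vanishes at $0$ and $1$. Since $\sum_bp_b\beta_b=0$, we have $\sup H\ge\gamma/2-\gamma/4=\gamma/4$.

Let $N=\lceil12/(\gamma p^2)\rceil$ and $r=1/N$. Then $\gamma p^2/13\le r\le\gamma p^2/12$.

*Step 1: $H$ is nearly convex on short intervals.* Let $I=[v_0,v_0+3r]$, and suppose that $\mathcal B$ attains the maximum at some point of $I$. Put $\tau=\gamma(1-2p_{\mathcal B})$. Adding or removing one element of $\mathcal B$ shows that, at this point,
$$\beta_b\ge\tau+\gamma p\quad(b\in\mathcal B),\qquad\beta_b\le\tau-\gamma p\quad(b\notin\mathcal B).$$
Each $\beta_b$ varies by at most $3r/p$ on $I$.

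For $v\in I$, let $\mathcal A(v)$ be the set of $a$ with $\alpha_a(v')>\tau$ for some $v'\in[v_0,v]$. This set grows with $v$. Since $Q_a$ is nondecreasing, $\alpha_a(v)\ge\tau-3r$ for $a\in\mathcal A(v)$. For other $a$ we have $\alpha_a(v)\le\tau$.

Suppose that $V\in I$ and exactly one of the events $B\in\mathcal B$ and $A\in\mathcal A(V)$ occurs. Then $|U^+-U^-|\ge\gamma p-6r/p\ge\gamma p/2$. As $V$ is uniform and independent of $A$, it follows that
$$\Big|f_{\mathcal B}(v)-f_{\mathcal B}(v_0)-\int_{v_0}^v\big(\mathbb P(A\in\mathcal A(t))-p_{\mathcal B}\big)\,dt\Big|\le\mu(I).$$
The integrand is nondecreasing. Taking the maximum over all such $\mathcal B$, we find that $H$ is within $\mu(I)$ of a convex piecewise linear function on $I$. The slopes of that function are zero or at least $\lambda$ in absolute value.

*Step 2: conclusion.* Let $h_j=H(jr)-H((j-1)r)$ for $1\le j\le N$. Let $I_j=[(j-2)r,(j+1)r]$ for $2\le j\le N-1$, so that $\sum_j\mu(I_j)\le3\mu$.

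Step 1 gives $h_{j+1}-h_j\ge-4\mu(I_j)$ for these $j$, and also $h_2-h_1\ge-4\mu(I_2)$. Since $h_1\ge0\ge h_N$, we get $|h_j|\le16\mu$ for every $j$.

If $18\mu\ge\lambda r$, then $\mu\ge\lambda p^2\gamma/234$ and we are done. Otherwise, the convex approximation on $I_j$ changes by less than $\lambda r$ over each outer third of $I_j$. A nonzero slope in the middle third would force a change of at least $\lambda r$ over one of the outer thirds. So the approximation is constant on the middle third, and $|h_j|\le2\mu(I_j)$.

Hence $H\le16\mu+6\mu$ at every grid point, and $\gamma/4\le22\mu+r$. This gives $\mu\ge\gamma/132\ge\lambda p^2\gamma/234$. ∎
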